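Claude

*Autonomous unpublished manuscript*

Research Article

# Matching the Best Level Schedule in Hindsight: A Nyquist Threshold for Level-Crossing Converters with Bandlimited Gaussian Inputs

A level-crossing analog-to-digital converter (LC ADC) can save power by keeping a few comparators on and reselecting them periodically. We ask when such a converter, seeing only its own active comparators, can match the squared error of the best *sequence* of level sets chosen in hindsight, when both hold the last level crossed. We answer this for noiseless stationary Gaussian inputs whose spectral density is supported on $[-W,W]$ and locally bounded below inside that band. Let $R^*$ be the sampling rate of the hindsight-optimal sequence, with ties resolved toward more samples. With exact crossing times, the expected regret per unit time can be made arbitrarily small if and only if $R^*\ge 2W$. When $R^*>2W$, an algorithm that knows the bandwidth but not the spectrum has *total* regret bounded in probability. When $R^*<2W$, every sequential converter has linear expected regret. The same threshold holds for clocked comparators in the limit of a fast clock. We make no claim of computational efficiency.

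## 1. INTRODUCTION

An LC ADC records the instants at which its input passes through reference levels. In the architecture of Guan, Kozat, and Singer [1], only $p$ comparators are powered, and the powered set is replaced every $v$ seconds. They choose it by exponential weighting and compare the resulting error with that of the best constant set, stating a regret of order $\sqrt T$. Their method scores every candidate set on the input, so it needs a second view of the signal, such as an auxiliary ADC. Later work allows the benchmark to change between segments [2], or optimizes fixed levels on training data [3]. Guarantees of the tracking type pay for each change of the benchmark, and so do not reach a benchmark that changes at every update.

That benchmark is nevertheless the natural one, because it is the best that the hardware can do. For arbitrary signals it is out of reach, since the next $v$ seconds need not be related to the past. For bandlimited signals the situation is circular. Well-placed levels produce many samples, many samples allow prediction, and prediction allows the levels to be placed well. Can a converter enter this circle from a cold start, and can it stay there while minimizing its error?

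Parts of the circle are classical. Sufficiently dense samples from the past determine a bandlimited signal [4], and stable recovery requires the Nyquist density [5]. Sine-wave crossings [6] and ramp encoders [7] obtain the necessary density from an auxiliary waveform. Recovery from fixed levels is studied in [8, 9]. Acquisition followed by self-sustaining tracking is familiar from quantized control [10]. In our problem, however, there is no auxiliary waveform, and a single comparator placed without knowledge of the input always samples below the Nyquist rate on average. Moreover, the held output gives each schedule an internal state, which in general makes learning from partial feedback very slow [11]. To our knowledge, the question has not been studied.

We show that the answer depends on one number, the sampling rate $R^*$ of the hindsight-optimal schedule itself. Above the Nyquist rate, a short run of lucky guesses starts a lock that is never lost, and the total regret is bounded in probability. Below it, a converter must either take samples that the optimal schedule would decline, or remain unable to predict. Each alternative costs a fixed amount per unit time.

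Section 2 describes the converter and the benchmark. Section 3 gives the algorithm and the performance results, and Section 4 shows that both regimes occur. The main proofs are in the appendices.

## 2. THE CONVERTER AND ITS HINDSIGHT BENCHMARK

### 2.1. The input

Throughout, $x$ is a centered stationary Gaussian process. Its spectral density $S(f)$ vanishes for $|f|>W$ and is bounded below by a positive constant on each compact subinterval of $(-W,W)$. The Nyquist rate is $2W$.

Let $\mathcal B$ be the class of real functions of polynomial growth with spectrum in $[-W,W]$. They extend to entire functions of exponential type at most $2\pi W$. We use the following standard facts; see [12] for background. The process is mixing, hence ergodic. Almost surely (a.s.), $x\in\mathcal B$ and $|x(t)|=O(\sqrt{\log|t|})$ as $|t|\to\infty$. By Rice's formula, a level $a$ is crossed at mean rate

$$\nu(a)=2f_0\,e^{-a^2/2\sigma^2},\qquad \sigma^2=\int S(f)\,df,\qquad f_0^2=\sigma^{-2}\int f^2S(f)\,df<W^2. \tag{1}$$

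### 2.2. Level schedules and their error

The available levels form a finite set $\ell\subset[-A,A]$, with lowest level $\ell_1$ and minimum spacing $\delta$. Fix $1\le p<|\ell|$, and let $\mathcal L$ be the class of $p$-element subsets of $\ell$. *Frame* $n$ is the interval $[nv,(n+1)v)$. A *schedule* $L=(L_0,L_1,\dots)$ assigns a member of $\mathcal L$ to each frame.

A sample $(s,\lambda)$ is taken when $s$ lies in frame $n$ and $x(s)=\lambda\in L_n$. Sample times are exact until Section 3.5. As in [1], the reconstruction $\hat x(t)$ starts at zero and holds the level of the latest sample, including across updates. For $T=Nv$, set

$$e_T(L)=\int_0^T\big(x(t)-\hat x(t)\big)^2dt,\qquad e_T^*=\min_{L\in\mathcal L^N}e_T(L). \tag{2}$$

A *sequential converter* chooses $L_n$ as a measurable function of an independent random seed and the *record* of frames $0,\dots,n-1$. The record consists of the outputs of the active comparators, that is, their signs at the start of each frame and their samples. The regret and the optimal regret rate are

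$$\mathrm{Reg}_T=e_T(L)-e_T^*,\qquad r=\inf_{\text{sequential converters}}\ \limsup_{T\to\infty}\frac{E[\mathrm{Reg}_T]}{T}. \tag{3}$$

### 2.3. The sampling rate of the best schedule

Let $\mathcal N_T^*$ be the largest number of samples taken by a minimizer in (2). Let $M_j$ be the largest number of samples that any level set can take in frame $j$, and put $R_{\max}=E[M_0]/v$.

**Proposition 1.** *The ratio $\mathcal N_T^*/T$ converges a.s. to a constant $R^*$, and $R^*<R_{\max}$.*

The proof is in Appendix A. Except in Section 4 and Appendix E, we now take $v$ as the unit of time, so that $T=N$.

## 3. REACHING THE BEST SCHEDULE SEQUENTIALLY

### 3.1. The structure of the best schedule

The held value couples the frames in (2). Certain rare waveforms break this coupling. Call $(K,\eta)$ *admissible* if $K>A+\delta$ and $0<\eta\le\delta^2/(64K^2)$. Given such a pair and a level $a$, frame $n$ is an *$a$-probe* of a continuous signal $y$ if:

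(i) $|y|<K$ on $[n,n+1+\eta]$;

(ii) on each of $[n,n+\eta]$ and $[n+1,n+1+\eta]$, the signal goes strictly above all levels and strictly below all levels;

(iii) $|y-a|<\delta/4$ on $[n+\eta,n+1]$, and $y-a$ takes both signs on $[n+\eta,n+2\eta]$.

These conditions are open in the uniform norm.

**Lemma 1.** *Let frame $n$, with $0\le n<N$, be an $a$-probe. If $a\in L_n$, the value held at the end of the frame is $a$. If $a\notin L_n$, replacing $L_n$ by any set containing $a$ lowers $e_T$ by at least $\gamma=\delta^2/4$.*

*Proof.* If $a\in L_n$, the held value is $a$ on $[n+2\eta,n+1)$. Otherwise it belongs to $L_n$ on $[n+\eta,n+1)$, and is at least $3\delta/4$ from the signal. By (ii), the replacement has no effect after time $n+1+\eta$. The gain is therefore at least $\frac9{16}\delta^2(1-\eta)-\frac1{16}\delta^2-12\eta K^2\ge\gamma$. □

Fix one admissible pair $(K_0,\eta_0)$, and call its $\ell_1$-probes *anchors*. A *cycle* is a block of frames $I=[n,n')$ such that $n-1$ and $n'-1$ are consecutive anchors. A *plan* for $I$ is a list $(L_n,\dots,L_{n'-1})$ with $\ell_1\in L_{n'-1}$. Its *loss* is the squared error on $I$ when the initial held value is $\ell_1$. Let $e_I^*$ be the least loss of a plan, and $N_I^*$ the largest number of samples among plans attaining it.

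### 3.2. A sequential algorithm

At time $n$, the converter considers the signals that could have produced its samples:

$$\mathcal C_n=\big\{y\in\mathcal B:\ |y(t)|\le\log(n+2+|t|)\ \text{for all }t,\ \ y(s)=\lambda\ \text{for all samples with }s<n\big\}. \tag{4}$$

Suppose that $\mathcal C_n$ is nonempty and $n\ge1$. A level set is *certified* if it maximizes the number of samples in frame $n$ for every $y\in\mathcal C_n$. A plan for $I=[n,n')$ is *certified* if, for every $y\in\mathcal C_n$:

- $I$ is a cycle of $y$;
- the plan has loss at most $e_I^*(y)+n^{-2}$;
- the plan takes at least $N_I^*(y)$ samples.

If $\mathcal C_n$ is empty or $n=0$, nothing is certified. Algorithm 1 acts on certificates when it has them and guesses otherwise.

```
Parameter: α in [0,1].  Ties are broken in a fixed order.
for n = 0, 1, 2, ... do
  Step 1: Toss a coin with P(heads) = α, and independently
          draw a uniformly random level set U_n.
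  Step 2: If a plan adopted earlier covers frame n, follow it.
  Step 3: Otherwise, if the coin shows tails and a plan is
          certified, adopt that plan and use its first entry.
  Step 4: Otherwise, if a level set is certified, use it.
  Step 5: Otherwise, use U_n.
end for
```

Algorithm 1: Guess-and-lock algorithm.

The certification events are universally measurable, so the algorithm agrees a.s. with a Borel rule. It uses $W$ but not $S$. The parameter $\alpha$ trades error for additional samples, and we write

$$R_\alpha=(1-\alpha)R^*+\alpha R_{\max},\qquad C_0=E\big[(|x(0)|+A)^2\big]+\delta^2 .$$

### 3.3. Performance above the Nyquist rate

**Theorem 1.** *For the input of Section 2.1, suppose that $R_\alpha>2W$. Then Algorithm 1 has the following properties.*

*(a) There is $c_1>0$ such that a.s., for all large $n$, we have $x\in\mathcal C_n$ and*

$$|y(t)-x(t)|,\ |y'(t)-x'(t)|\le e^{-c_1n}\qquad\text{for all } y\in\mathcal C_n,\ |t-n|\le c_1n. \tag{5}$$

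*(b) Almost surely $\limsup \mathrm{Reg}_T/T\le\alpha C_0$. Also $\limsup E[\mathrm{Reg}_T]/T\le\alpha C_0$.*

*(c) If $\alpha=0$, then*

$$\mathrm{Reg}_T\le Z+V_N\qquad\text{for all }N, \tag{6}$$

*where $Z$ and $V_N$ are a.s. finite, $Z$ does not depend on $N$, and the law of $V_N$ does not depend on $N$. Moreover, $V_N=0$ whenever a cycle ends at time $N$.*

Thus, when $R^*>2W$, the total regret against all $|\mathcal L|^N$ schedules is bounded in probability. The proof is in Appendix B.

### 3.4. Performance below the Nyquist rate

**Theorem 2.** *For the input of Section 2.1, suppose that $R^*<2W$. There are $\kappa>0$ and $T_0$ such that, for all $T=N\ge T_0$, every sequential converter satisfies*

$$E[\mathrm{Reg}_T]\ge\kappa T. \tag{7}$$

*This holds even if the converter knows $S$ and $T$.*

Counting samples is not enough to prove this. The sample times depend on the signal, a silent comparator also conveys information, and choosing a good level set might be easier than predicting the input. Appendix C constructs perturbations that leave the entire record unchanged and turn the next frame into a probe for a level that the converter has switched off.

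**Corollary 1.** *For the input of Section 2.1, $r=0$ if and only if $R^*\ge2W$. If $R^*\le2W<R_{\max}$, then*

$$r\le C_0\,\frac{2W-R^*}{R_{\max}-R^*}. \tag{8}$$

*Proof.* Theorem 2 gives $r>0$ when $R^*<2W$. For the other claims, take the infimum in Theorem 1(b) over all $\alpha$ with $R_\alpha>2W$. When $R^*\ge2W$, every $\alpha>0$ qualifies, by Proposition 1. □

### 3.5. Clocked comparators

The converter of [1] reads its comparators every $\tau$ seconds and places each detected crossing at the midpoint of a clock interval. Assume that a frame contains a whole number of clock intervals. Define $r_\tau$ as in (3), with all observations and errors based on the clocked readings.

**Corollary 2.** *For the input of Section 2.1, $r_\tau\to r$ as $\tau\to0$. In particular, $r_\tau\to0$ if and only if $R^*\ge2W$.*

The proof is in Appendix D.

## 4. EXAMPLES OF THE TWO REGIMES

Here we restore physical time units, so that $v$ can vary.

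**Proposition 2.** *Fix an input as in Section 2.1.*

*(a) If $p=1$, then $R^*<2W$ for all sufficiently large $v$. If $\sum_{a\in\ell}\nu(a)\le2W$, then $R^*<2W$ for all $p$ and $v$.*

*(b) There is $d>0$, depending only on $S$, with the following property. If the levels are uniformly spaced and*

$$E\big[\big(\delta+\mathrm{dist}(x(0),[\min\ell,\max\ell])\big)^2\big]<d, \tag{9}$$

*then $R^*>2W$ for every $p$ and all sufficiently small $v$.*

The proof is in Appendix E. Condition (9) holds for every sufficiently fine and wide array. With such an array and one active comparator, changing the update period alone moves the converter from linear to bounded regret. By (1), a single comparator whose schedule is independent of the input has mean sampling rate below $2W$. The samples that sustain the lock are therefore obtained through the lock itself.

## 5. SUMMARY

For the lowpass Gaussian inputs considered here, an LC ADC can approach the best hindsight schedule from its own crossings exactly when that schedule samples at or above the Nyquist rate. Strictly above that rate, its total regret can be bounded in probability. We have not determined whether bounded regret is possible at equality. The algorithm is idealized, and we give no useful bound on its acquisition time. Efficient implementations and noisy inputs remain open.

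## APPENDIX

## A. PRELIMINARIES AND PROOF OF PROPOSITION 1

Let $J_j$ be the total number of crossings of all levels in frame $j$, and let $Y_j=\int_j^{j+1}(|x|+A)^2dt$. Both sequences are stationary and integrable, and $Y_j$ bounds the error of any schedule in frame $j$. Write $\|f\|_j=\max_{[j,j+1]}\max(|f|,|f'|)$.

**Lemma 2.** *For $w,\epsilon>0$ and real $\psi\in C_c^\infty(\mathbb R)$, there is a real Schwartz function $h$ with spectrum in $[-w,w]$ such that $|h-\psi|$ and $|h'-\psi'|$ are at most $\epsilon(1+|t|)^{-6}$ for $t\le2$.*

*Proof.* Otherwise, the Hahn–Banach theorem gives a nonzero tempered distribution, supported in $(-\infty,2]$, whose Fourier transform vanishes on $(-w,w)$. That transform is the boundary value of a function holomorphic in a half-plane. It therefore vanishes identically, a contradiction. □

For $w<W$, these functions $h$ lie in the Cameron–Martin space of $x$. Hence every nonempty open subset of $C^1[0,2]$ has positive probability. In particular, anchors occur with positive density.

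Next, let $\mathcal U=\ell\cup\{\ell_1\pm\delta/4,\ \pm K_0\}$. Call $j$, $j+\eta_0$, $j+2\eta_0$, and $j+1$ the *marked times* of frame $j$. The *margin* $\mu_j$ is the minimum of the following quantities:

- the number $1$;
- $\max(|x(t)-u|,|x'(t)|)$, over $u\in\mathcal U$ and $t\in[j,j+1]$;
- $|x(t)-u|$, over $u\in\mathcal U$ and marked times $t$.

**Lemma 3.** *(a) Almost surely, $\mu_j>0$ for all $j$, and $\mu_j\ge|j|^{-3}$ for all large $|j|$.*

*(b) Suppose that $\mu_j>0$ and $\|y-x\|_j\le\mu_j/2$. For $u\in\mathcal U$, the functions $y-u$ and $x-u$ have the same signs at the marked times. The crossings of $\mathcal U$ by $y$ and by $x$ in frame $j$ are simple and correspond one to one. They occur in the same order, also relative to the marked times, and corresponding times differ by at most $2\|y-x\|_j/\mu_j$.*

*Proof.* (a) Let $0<s<1$. Outside an event of probability $O(\sqrt s)$, we have $|x''|\le s^{-1/2}$ on $[0,2]$. If also $|x(t)-u|<s$ and $|x'(t)|<s$ for some $t\in[0,1]$, then $|x-u|<3s$ and $|x'|<2s$ on an interval of length $s^{3/2}$. The expected time in $[0,2]$ with this property is $O(s^2)$, because $(x(t),x'(t))$ has a bounded density. Markov's inequality, together with the $O(s)$ contribution of the marked times, gives $P(\mu_0<s)=O(\sqrt s)$. Now apply the Borel–Cantelli lemma.

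(b) Along the homotopy $x+s(y-x)$, $0\le s\le1$, no crossing occurs at a marked time, and every crossing has slope at least $\mu_j/2$ in absolute value. Crossings of different values cannot meet. The implicit function theorem gives the claim. □

*Proof of Proposition 1.* Call a cycle $[n,n')$ *inner* if $1\le n<n'\le N$. Call the frames of $[0,N)$ outside inner cycles *outer*. Since anchors have positive density, the outer frames form at most two end intervals, of length $o(N)$. The ergodic theorem and uniform integrability give

$$\sum_{j\ \mathrm{outer}}(J_j+Y_j)=o(N)\quad\text{a.s. and in mean.} \tag{A.1}$$

By Lemma 1, an optimal schedule includes $\ell_1$ in every anchor. For any schedule with this property, $e_T$ is the sum of the losses of its plans on inner cycles, plus terms that do not depend on those plans. Thus the minimizers in (2) use optimal plans on all inner cycles, and may choose them independently. Consequently,

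$$e_T^*\ge\sum_{I\ \mathrm{inner}}e_I^*,\qquad \mathcal N_T^*=\sum_{I\ \mathrm{inner}}N_I^*+o(N). \tag{A.2}$$

The ergodic theorem now gives convergence, with

$$R^*=E\big[N_I^*;\ \text{a cycle }I\text{ starts at }0\big],\qquad R_{\max}=E\Big[\sum_{j\in I}M_j;\ \text{a cycle }I\text{ starts at }0\Big]. \tag{A.3}$$

We always have $N_I^*\le\sum_{j\in I}M_j$. With positive probability, an anchor crosses $\ell_1$ fewer times than it crosses each other level. Indeed, its opening sweep can oscillate many times across the other levels, and with transversal crossings this is an open condition in $C^1$. Since $p<|\ell|$, no set containing $\ell_1$ attains $M_j$ in such an anchor. The inequality is then strict for its cycle, so $R^*<R_{\max}$. □

## B. PROOF OF THEOREM 1

We first prove a quantitative form of prediction from past samples, using the Poisson–Jensen formula. The samples need not be separated.

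**Lemma 4.** *For each $D>2W$ there are $c,C>0$ with the following property. Let $m\ge1$, and let $f\in\mathcal B$ satisfy $|f(t)|\le H(1+|t|)$. Suppose that $f$ has at least $Du-cm$ distinct zeros in $[-u,0]$ for every $u\in[0,m]$. Then $|f(t)|,|f'(t)|\le CHe^{-cm}$ for $|t|\le cm$.*

*Proof.* The Phragmén–Lindelöf bound [13], applied to $f(z)/(z\pm i)$ in the two half-planes, gives

$$|f(z)|\le2H(1+|z|)\,e^{2\pi W|\operatorname{Im}z|}. \tag{B.1}$$

For $|\zeta|<1$ and $-1\le s\le1$, let $G(\zeta,s)=\log|(1-s\zeta)/(\zeta-s)|$ be the Green function of the unit disc. Put $\zeta_0=1-\epsilon$, with $\epsilon$ small. For $s>\zeta_0$, we have $G(\zeta_0,s)\le\log(2\epsilon/(s-\zeta_0))$, so $\int_{\zeta_0}^1G(\zeta_0,s)\,ds\le2\epsilon$. For $s<\zeta_0$,

$$G(\zeta_0,s)=\log\Big(1+\frac{\epsilon(1+s)}{\zeta_0-s}\Big).$$

This is increasing in $s$, and its integral over $[0,\zeta_0-\epsilon]$ is at least $\frac\epsilon2\log(\zeta_0/\epsilon)$. We can therefore fix $\epsilon$ so that

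$$D\int_{-1}^{\zeta_0}G(\zeta_0,s)\,ds>2W\int_{-1}^1G(\zeta_0,s)\,ds.$$

On $[-1,\zeta_0]$, let $\psi(s)=(\min(G(\zeta_0,s),1/\theta)-\theta)_+$. Choose $\theta>0$ so small that the last inequality still holds with $\psi$ as the left integrand. By continuity, there are $b,\rho>0$ such that, for $|\zeta-\zeta_0|\le\rho$, we have $G(\zeta,\cdot)\ge\psi$ on $[-1,\zeta_0]$ and

$$2\pi W|\operatorname{Im}\zeta|+2W\int_{-1}^1G(\zeta,s)\,ds\le D\int_{-1}^{\zeta_0}\psi-3b. \tag{B.2}$$

Set $F(\zeta)=f(\frac m2(\zeta-\zeta_0))$, which we may assume is not identically zero. Let $\zeta_i$, $i\ge1$, be its zeros in $(-1,\zeta_0]$. The harmonic extension of $|\operatorname{Im}\zeta|$ from the unit circle is $|\operatorname{Im}\zeta|+\pi^{-1}\int_{-1}^1G(\zeta,s)\,ds$. Hence (B.1), (B.2), and the Poisson–Jensen formula give

$$\log|F(\zeta)|\le\log\big(2H(1+m)\big)+\frac m2\Big(D\int\psi-3b\Big)-\sum_i\psi(\zeta_i),\qquad|\zeta-\zeta_0|\le\rho.$$

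The superlevel sets of $\psi$ are intervals ending at $\zeta_0$. Integrating the assumed zero count over these sets yields

$$\sum_i\psi(\zeta_i)\ge\frac m2D\int\psi-\frac{cm}{\theta}.$$

If $c\le b\theta/2$, it follows that $|f(z)|\le2H(1+m)e^{-bm}$ for $|z|\le\rho m/2$. Take also $c\le\min(b/2,\rho/4)$, and apply Cauchy's estimate. □

*Proof of Theorem 1.* Take $c,C$ from Lemma 4 with $D=R_\alpha$.

*Step 1. Quotas.* Give a cycle $I$ the *quota* $\sum_{j\in I}M_j$ if the coin at its first frame shows heads, and $N_I^*$ otherwise. Let $Q(i,n)$ be the total quota of the cycles contained in $[i,n)$. The input and the coins are jointly ergodic, so (A.3) gives $Q(0,m)=R_\alpha m+o(m)$ a.s. In particular, the largest quota of a cycle in $[0,m)$ is $o(m)$. Therefore

$$\max_{0\le i\le m}|Q(i,m)-R_\alpha(m-i)|=o(m). \tag{B.3}$$

Call $k$ *good* if, for all $m\ge m_0$ and all $k\le i\le k+m$,

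$$\mu_{k+m}\ge2e^{-cm/2},\qquad Q(i,k+m)\ge R_\alpha(k+m-i+1)-cm. \tag{B.4}$$

By (B.3) and Lemma 3(a), we can fix $m_0$ so that $0$ is good with positive probability. Good times then have positive density a.s.

The growth bound on $x$ shows that $x\in\mathcal C_n$ for all $n\ge n_0$, with $n_0$ a.s. finite. Let $n_1\ge n_0$ be a time by which all plans adopted before $n_0$ have ended. Every plan in force after $n_1$ covers exactly one cycle of $x$ and meets its quota.

Call frame $j$ *successful* if it is covered by a plan or yields $M_j$ samples. A cycle starting at or after $n_1$ yields at least its quota if all its frames are successful.

*Step 2. A lucky run occurs.* For large $k$, put $m_k=\lceil(4/c)\log\log k\rceil$. Let $E_k$ be the event that $U_j$ would take $M_j$ samples for every $j\in[k,k+m_k)$.

Condition on the input and the coins. For large $i$, the interval $[2^i,2^{i+1})$ contains at least $c'2^i/\log i$ good times whose runs $[k,k+m_k)$ are disjoint. Their events $E_k$ are independent, each with probability at least $|\mathcal L|^{-m_k}\ge i^{-C'}$. The probability that none occurs is at most $\exp(-c'2^ii^{-C'}/\log i)$, which is summable.

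Hence, a.s., $E_k$ occurs for infinitely many good $k$. Fix a large such $k\ge n_1$. Every frame of its run is successful, whichever step of the algorithm selects its levels.

*Step 3. The lock is never lost.* Suppose that all frames in $[k,n)$ are successful, where $n=k+m$ and $m\ge m_k$. For $y\in\mathcal C_n$, put $f(t)=(y-x)(n+t)$. This function vanishes at the shifted sample times. By (4) and (B.4), it satisfies the hypotheses of Lemma 4 with $H=2\log(2n+2)$. Since $k$ is large and $m\ge m_k$,

$$|f(t)|,\ |f'(t)|\le2C\log(2k+2m+2)\,e^{-cm}\le e^{-cm/2},\qquad|t|\le cm. \tag{B.5}$$

In particular, $\|y-x\|_n\le\mu_n/2$. By Lemma 3(b), all members of $\mathcal C_n$ cross each level equally often in frame $n$. Some level set is therefore certified, the algorithm does not guess, and frame $n$ is successful.

By induction, (B.5) holds for all $m\ge m_k$. This proves (a) with $c_1=c/3$.

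*Step 4. Every late cycle has a certified plan.* Let $I=[n,n')$ be a cycle with $n$ large. Then $n'-n=o(n)$, so (5) covers frames $n-1,\dots,n'$. By Lemma 3, every $y\in\mathcal C_n$ has $I$ as a cycle, and each plan takes the same sequence of levels from $y$ as from $x$.

There are $O(n)$ crossings in $I$, each displaced by $O(n^3e^{-c_1n})$, and the signals are $O(\log n)$ there. Hence, for large $n$, the losses of any plan on $x$ and on $y$ differ by at most $n^{-2}/4$.

Among the plans within $n^{-2}/2$ of optimal for $x$, choose one with the most samples. It is within $n^{-2}$ of optimal for every $y\in\mathcal C_n$. Any plan optimal for $y$ is within $n^{-2}/2$ of optimal for $x$, so it takes no more samples than the chosen plan. The chosen plan is therefore certified.

*Step 5. Summing the errors.* By Step 4, every sufficiently late tails cycle is played under a certified plan.

If $\alpha=0$, all late cycles are played this way, so eventually each begins with held value $\ell_1$. Let $Z$ be the converter's error up to that point, plus $\sum_{n\ge1}n^{-2}$. Let $V_N$ be the sum of the $Y_j$ from the last cycle boundary at or before $N$ up to time $N$, with cycles defined on the whole time axis. The sequence $V_N$ is stationary, and (A.2) gives (6).

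For general $\alpha$, a heads cycle costs at most $\sum_{j\in I}Y_j$. It may also leave a held value other than $\ell_1$. By the second sweep in its anchor, this adds at most $4K_0^2\eta_0\le\delta^2$ to the error of the next cycle. Thus

$$\mathrm{Reg}_T\le\sum_{j=0}^{N-1}(Y_j+\delta^2)\,\mathbf 1\{j\text{ lies in a heads cycle}\}+o(N).$$

The coins are independent of $x$, so the right side divided by $N$ tends to $\alpha C_0$. Finally, $\mathrm{Reg}_T/T\le N^{-1}\sum_{j=0}^{N-1}Y_j$ is uniformly integrable, which gives the bound in mean. □

## C. PROOF OF THEOREM 2

Fix $R^*<R<2W_0<2W_1<2W$, and put $b=(2W_0-R)/2$. Let $PW$ be the space of real square-integrable functions with spectrum in $[-W_0,W_0]$. All constants below are independent of the converter. By conditioning on the seed, we may assume that the converter is deterministic.

Call a real function $g$ *$(n,\theta,H)$-small* if its spectrum lies in $[-W_1,W_1]$ and

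$$|g(t)|\le H(1+|t-n|)^{-2}\ \text{ for all }t,\qquad\|g\|_j\le\theta(n-j)^{-6}\ \text{ for all }j<n. \tag{C.1}$$

The first lemma turns one undetermined direction into an almost arbitrary future.

**Lemma 5.** *Let $\mathcal G=\{g\in PW:\|g\|_{L^2}\le1,\ \max_{[0,1]}g^2\ge b\}$. Let $\theta>0$, and let $\varphi\in C[0,2]$ vanish near $0$. There are $H$ and a Borel map $g\mapsto\tilde g$ on $\mathcal G$ such that $\tilde g$ is $(0,\theta,H)$-small, vanishes at every negative zero of $g$, and satisfies $|\tilde g-\varphi|<\theta$ on $[0,2]$.*

*Proof.* The set $\mathcal G$ is compact under locally uniform convergence on $\mathbb C$. It suffices to construct the map near a given $g_*\in\mathcal G$ and then take a finite cover.

Suppose that $\varphi=0$ on $[0,s_0]$, where $0<s_0<2$. Choose a disc centered on the real axis that contains $[s_0/2,2]$, has closure disjoint from $(-\infty,0]$, and has no zero of $g_*$ on its boundary. For $g$ near $g_*$, let $P_g$ be the monic polynomial formed from the zeros of $g$ in the disc. It is real and, by the argument principle, depends continuously on $g$.

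The quotient $q_g=g/P_g$ belongs to $PW$, depends continuously on $g$, retains the negative zeros of $g$, and has no zero on $[s_0/2,2]$. Near $g_*$, these quotients are uniformly bounded on $\mathbb R$. This follows from the maximum principle inside the disc and from a lower bound on $|P_g|$ outside it. By Bernstein's inequality [13], their derivatives are uniformly bounded too.

The function $\varphi/q_{g_*}$, taken to be zero on $[0,s_0]$, is continuous on $[0,2]$. Approximate it uniformly there by some $\psi\in C_c^\infty(0,3)$. Lemma 2, with $w=W_1-W_0$, then gives an approximation $h$ to $\psi$. If both approximations are close enough, $\tilde g=q_gh$ has all the stated properties for $g$ near $g_*$. □

The second lemma shows that the record cannot rule out a small perturbation vanishing at the sample times. Let $O$ be the record of frames $0,\dots,n-1$.

**Lemma 6.** *For each $\epsilon>0$ there are $\theta>0$ and events $\Gamma_n$ of probability at least $1-\epsilon$ with the following property. For each $H$ there is $C$, independent of $n$ and of the converter, such that*

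$$E\big[F(x+g_O,O)\,\mathbf 1_{\Gamma_n}\big]\le C\,E\big[F(x,O)\big] \tag{C.2}$$

*for every Borel $F\ge0$ and every Borel assignment $o\mapsto g_o$ of an $(n,\theta,H)$-small function vanishing at the sample times of $o$.*

*Proof.* Let $\tilde x$ be obtained from $x$ by the filter with frequency response $\mathbf 1\{|f|\le W_1\}/S(f)$. It is stationary, has finite variance, and is jointly Gaussian with $x$. If $g$ is $(n,\theta,H)$-small, then $\xi=\int g\tilde x\,dt$ satisfies

$$E[\xi\,x(t)]=g(t),\qquad\operatorname{Var}\xi\le4H^2\operatorname{Var}\tilde x(0). \tag{C.3}$$

Let $\Gamma_n$ be the event

$$\theta\sum_{j<n}\frac{1+J_j}{(n-j)^6\mu_j}\le\frac12,\qquad\int\frac{|\tilde x(t)|}{(1+|t-n|)^2}\,dt\le\frac1\theta. \tag{C.4}$$

The series converges a.s., by Lemma 3(a) and $J_j=O(|j|)$. The integral has finite mean. By stationarity, one sufficiently small $\theta$ gives $P(\Gamma_n)\ge1-\epsilon$ for all $n$.

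Write a record as $o=(\omega,\mathbf t)$. Here $\mathbf t=(t_1<\dots<t_k)$ lists the sample times. The discrete part $\omega$ lists the level sets, the initial signs, and the frames and levels $\lambda_i$ of the samples. Let $p_{\mathbf t}$ be the density of $(x(t_i))_i$ at $(\lambda_i)_i$, and let $E_{\mathbf t}$ denote expectation under the Gaussian conditional law given these values.

The weighted Rice formula [12, Theorem 6.4] states that

$$E\sum_{\mathbf t:\ x(t_i)=\lambda_i\ \forall i}\Psi(\mathbf t,x,\tilde x)=\int p_{\mathbf t}\,E_{\mathbf t}\Big[\Psi(\mathbf t,x,\tilde x)\prod_i|x'(t_i)|\Big]d\mathbf t, \tag{C.5}$$

where $\mathbf t$ ranges over $0<t_1<\dots<t_k<n$. Its hypotheses hold because the paths are smooth, $(x(t_i))_i$ is nondegenerate, and all crossings are a.s. simple. The formula is stated there for bounded continuous weights and compact parameter sets. It extends to all Borel $\Psi\ge0$ because both sides define measures. For $k=0$ there is no integral or conditioning. In particular,

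$$E[F(x,O)]=\sum_\omega\int p_{\mathbf t}\,E_{\mathbf t}\Big[F(x,o)\,\mathbf 1\{O(x)=o\}\prod_i|x'(t_i)|\Big]d\mathbf t. \tag{C.6}$$

Inside the integral, $g=g_o$ is deterministic. Since $g(t_i)=0$, (C.3) shows that $\xi$ is independent of the conditioning variables. The Cameron–Martin formula therefore gives, for every Borel $\Theta\ge0$,

$$E_{\mathbf t}[\Theta(x)]=E_{\mathbf t}\big[\Theta(x+g)\,e^{-\xi-\operatorname{Var}\xi/2}\big].$$

Apply this in (C.6), and keep only the event $\Gamma_n\cap\{O(x)=o\}$. Three facts hold on that event.

1. We have $\|g\|_j\le\mu_j/2$ for $j<n$. By Lemma 3(b), $x+g$ has the same initial signs and crossing counts as $x$ in each earlier frame. It retains every recorded crossing, so it has no others at active levels. Induction over the frames gives $O(x+g)=o$.
2. At a crossing in frame $j$, we have $|x'(t_i)|\ge\mu_j$. Thus $\sum_i|g'(t_i)/x'(t_i)|\le1/2$, and so $\prod_i|x'(t_i)+g'(t_i)|\ge\frac12\prod_i|x'(t_i)|$.
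3. We have $|\xi|\le H/\theta$.

Consequently, (C.6) is at least

$$\frac1C\sum_\omega\int p_{\mathbf t}\,E_{\mathbf t}\Big[F(x+g_o,o)\,\mathbf 1_{\Gamma_n}\mathbf 1\{O(x)=o\}\prod_i|x'(t_i)|\Big]d\mathbf t,$$

where $C=2\exp(H/\theta+2H^2\operatorname{Var}\tilde x(0))$. A second application of (C.5) gives (C.2). □

*Proof of Theorem 2.* Let $\mathcal N$ be the number of samples that the converter takes in $[0,N)$.

*Step 1. Taking many samples is costly.* Suppose that $E\mathcal N>RN$. For a cycle $I$, put $J_I=\sum_{j\in I}J_j$. Let $\Delta_I>0$ be the minimum of $\gamma$ and all positive excess losses of plans for $I$.

Call an inner cycle *spoiled* if the converter's level sets on it do not form an optimal plan. Modify the schedule by first inserting $\ell_1$ into every anchor that lacks it, one at a time, and then optimizing the plans on inner cycles. By Lemma 1, this shows that $\mathrm{Reg}_T\ge\sum_{I\text{ spoiled}}\Delta_I$.

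An unspoiled inner cycle yields at most $N_I^*$ samples. Hence, for every $u>0$,

$$\mathcal N\le\sum_{I\text{ inner}}N_I^*+u\,\mathrm{Reg}_T+\sum_{I\text{ inner}}J_I\mathbf 1\{J_I>u\Delta_I\}+\sum_{j\text{ outer}}J_j.$$

Let $I_0$ be the cycle containing frame $0$. Taking expectations and using (A.1) and (A.3), we get

$$RN\le R^*N+u\,E[\mathrm{Reg}_T]+N\,E\big[J_0\mathbf 1\{J_{I_0}>u\Delta_{I_0}\}\big]+o(N).$$

For large $u$, the last expectation is less than $(R-R^*)/2$. This proves (7) in the present case. From now on, assume that $E\mathcal N\le RN$.

*Step 2. Taking few samples leaves frames undetermined.* Let $\beta_n(t)$ be the maximum of $g(t)^2$ over all $g\in PW$ with $\|g\|_{L^2}\le1$ that vanish at the sample times before $n$. If $(f_i)$ is an orthonormal basis for the span of the reproducing kernels at those times, then $\beta_n(t)=2W_0-\sum_if_i(t)^2$. Thus

$$0\le\beta_N\le\beta_n\le2W_0\quad(n\le N),\qquad\int_0^N\beta_N\,dt\ge2W_0N-\mathcal N.$$

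This is the usual dimension count behind density theorems such as [5].

Let $A_n$ be the event $\max_{[n,n+1]}\beta_n\ge b$, which is determined by the record at time $n$. The preceding bounds give $2bN\le bN+2W_0\sum_nP(A_n)$. With $\epsilon=b/(8W_0)$, this becomes

$$\sum_{n=0}^{N-1}P(A_n)\ge4\epsilon N. \tag{C.7}$$

On $A_n$, take the normalized projected kernel at the first maximizer of $\beta_n$ in $[n,n+1]$. This is a Borel choice of a function $g$ that vanishes at the past sample times and satisfies $g(n+\cdot)\in\mathcal G$.

*Step 3. Undetermined frames can be probes.* Choose an admissible pair $(K,\eta)$ with $P(|x(0)|\ge K)\le\epsilon$. Probes in this step refer to that pair.

If $|x(0)|<K$, then for each level $a$ there is a continuous $\varphi$, vanishing near $0$, such that frame $0$ is an $a$-probe of $x+\varphi$. The probe conditions are open, and the space of such $\varphi$ is separable. Hence there are a finite family $\Phi$ and $\theta_0>0$ such that the following event has probability at least $1-2\epsilon$:

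> For each $a\in\ell$ there is $\varphi\in\Phi$ such that every continuous function within $\theta_0$ of $x+\varphi$ on $[0,2]$ has an $a$-probe in frame $0$.

Let $B_n$ be this event shifted to frame $n$.

Take $\theta$ from Lemma 6. For each $\varphi\in\Phi$, apply Lemma 5 with $\min(\theta,\theta_0)$ to the function chosen in Step 2, and translate back to time $n$. Call the result $g_O^\varphi$, and set it to zero off $A_n$. These assignments satisfy the hypotheses of Lemma 6 with a common $H$.

Let $a(o)$ be the lowest level that the converter leaves off in frame $n$ after record $o$. Such a level exists because $p<|\ell|$. Let $F(y,o)$ indicate that frame $n$ is an $a(o)$-probe of $y$. On $A_n\cap B_n$, some $\varphi\in\Phi$ has $F(x+g_O^\varphi,O)=1$. Summing (C.2) over $\Phi$ gives

$$P(A_n)-3\epsilon\le C|\Phi|\;P\big(\text{frame }n\text{ is an }a(O)\text{-probe of }x\big).$$

By (C.7), the expected number of such missed probes is at least $\epsilon N/(C|\Phi|)$. Lemma 1 lets us correct them one at a time, gaining $\gamma$ each time. Therefore $E[\mathrm{Reg}_T]\ge\gamma\epsilon N/(C|\Phi|)$. □

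## D. PROOF OF COROLLARY 2

*Step 1.* Let $\Xi_n^\tau$ be the largest absolute difference between the clocked and exact errors in frame $n$, over all schedules and all starting frames up to $n$. This sequence is stationary and bounded by $Y_n$.

Almost surely, for small $\tau$, every crossing from the start of the last anchor before frame $n$ to the end of frame $n$ has its own clock interval. Each such crossing is then detected whenever its level is active, with timing error at most $\tau/2$. The anchor erases all earlier held values. Thus $\Xi_n^\tau\to0$ a.s. and in mean.

Clocking therefore changes the expected error per unit time by $o(1)$, uniformly over schedules, and we may evaluate all errors with exact times. A clocked converter is in particular a sequential converter, so $\liminf r_\tau\ge r$.

*Step 2.* Fix $\epsilon>0$. For every large $m$, some deterministic converter has $E[\mathrm{Reg}_m]\le(r+\epsilon)m$. Each of its first $m$ decisions is a finite-valued Borel function of a record $(\omega,\mathbf t)$. Such a function can be approximated in probability by one that is locally constant in $\mathbf t$ at almost every record.

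As $\tau\to0$, the clocked record of a given schedule eventually has the correct discrete part, and its times converge to the exact ones. Hence, for small $\tau$, a clocked converter reproduces all $m$ decisions with probability arbitrarily close to one. Since the errors are dominated by $\sum_{j=0}^{m-1}Y_j$, its expected regret on $m$ frames can be made at most $(r+2\epsilon)m$.

Restart this converter every $m$ frames. For any schedule, the held value inherited by a block matters only up to the block's first anchor. By (A.1), this changes the expected error of the block by $o(m)$. Applying this to both the converter and the best schedule gives

$$\limsup_{\tau\to0}r_\tau\le r+2\epsilon+o(m)/m.$$

Let $m\to\infty$ and then $\epsilon\to0$. □

## E. PROOF OF PROPOSITION 2

(a) For $p=1$, the mean ergodic theorem gives $R_{\max}\to\max_a\nu(a)$ as $v\to\infty$. This limit is less than $2W$ by (1). For all $p$ and $v$, Proposition 1 gives $R^*<R_{\max}\le\sum_a\nu(a)$.

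(b) Divide time into intervals of length $1/(8W)$. Choose $d>0$ so that, with probability at least $1/2$, every constant has average squared error at least $4d$ on such an interval.

Suppose that $R^*\le2W$. An optimal schedule then has no sample, and hence a constant reconstruction, on at least a fraction $3/4-o(1)$ of these intervals. By ergodicity, at least a fraction $1/4-o(1)$ of the intervals therefore have average error at least $4d$. Thus $\liminf e_T^*/T\ge d$ a.s., and Fatou's lemma gives $\liminf E[e_T^*]/T\ge d$.

Now consider the hindsight schedule that activates a crossed level in every frame containing a crossing. Let $s(t)$ be the last crossing of any level before $t$. If $s(t)\ge0$ and no other crossing lies within $v$ of it, this schedule holds $x(s(t))$ at time $t$. Its absolute error is then at most $\delta+\mathrm{dist}(x(t),[\min\ell,\max\ell])$.

The probability of another crossing within $v$ of $s(t)$ does not depend on $t$ and tends to zero with $v$. Also, $P(s(t)<0)\to0$ as $t\to\infty$. By the Cauchy–Schwarz inequality and (9), this schedule has $\limsup E[e_T]/T<d$ for all small $v$. For such $v$, we must therefore have $R^*>2W$. □
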